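\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\Aop}{\mathcal A}
\newcommand{\hn}{\widehat n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sM}{\mathsf M}
\newcommand{\se}{\mathsf e}

\begin{document}

\title{\textbf{Entrainment of the collective rhythm of a large-scale population of stochastic conductance-based neurons by a single cell}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ conductance-based model neurons, in a class containing the Hodgkin-Huxley and Fitzhugh-Nagumo models. They are coupled all to all by chemical synapses of strength $1/N$ and receive independent noise on the potential only. A bounded synaptic stimulus is applied to one of them. We prove that its effect on the law of the other cells vanishes for times small compared with $N$. A network started in a linearly stable stationary state of the mean field equation remains macroscopically in that state for times up to any power of $N$. The outcome is different for a network started on a linearly stable periodic solution and stimulated at its own frequency, up to $O(1/N)$. On the time scale $N$, the phase of the whole population obeys a noisy Adler equation, to which the stimulated cell contributes a drift independent of $N$. For every such rhythm there is an arbitrarily weak stimulus of one cell which makes the limiting phase distribution non uniform. This stimulus can be taken sinusoidal unless the collective phase response is constant. Finally, for every cell model of the class and every positive noise level, we construct slow synapses for which a stable rhythm exists and one cell, stimulated at a tuned frequency, achieves a phase locking value arbitrarily close to one.
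\end{abstract}

{\bf Key words.} Conductance-based neural models. Klimontovich method. McKean-Vlasov-Fokker-Planck equation. Single cell stimulation. Phase diffusion. Entrainment.

\section{Introduction}

Stimulation of one neuron can change the global state of the cortex \cite{Li} or the timing of the collective bursts of a developing network \cite{Bonifazi}. Such observations are hard to place within mean field theory. In a population of $N$ cells each member supplies a fraction $1/N$ of the synaptic input, and the McKean-Vlasov-Fokker-Planck (MVFP) equation obtained for large $N$ \cite{Baladron,Bossy} keeps no trace of what is done to any one of them.

Gandolfo, Rodriguez and Tuckwell \cite{GRT} derived this equation by the Klimontovich method for conductance-based neurons with plastic synapses. They observed collective rhythms numerically, and expressed the hope that the equation would give access to the statistical mechanics of such networks. They also examined a system in which only one cell is stimulated. In their treatment that cell forms a population by itself, so that its synapses are $N$ times stronger than the others, as for the major agent of \cite{CZ}. We ask here what can be achieved by a cell which has no such advantage.

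The answer depends on the collective state. No stimulus of one cell can be detected in the other cells before a time of order $N$ (Theorem \ref{thm:short}). In a linearly stable stationary state it has no macroscopic effect for times up to any power of $N$ (Theorem \ref{thm:conf}). A linearly stable rhythm, however, has a neutral direction, its phase. In a time $t$ the noise of all the cells moves the phase by about $\sqrt{t/N}$, while one cell stimulated in resonance moves it by about $t/N$. Both displacements reach the length of the cycle at times of order $N$. We prove that the phase then converges to a diffusion on the circle in which both effects survive (Theorem \ref{thm:phase}). We also show that no linearly stable rhythm is immune to the stimulation of one cell (Theorem \ref{thm:entr}). For suitable slow synapses, which can be attached to any cell model of our class, we prove that such a rhythm exists and that the locking can be made almost perfect (Theorem \ref{thm:slow}).

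Both scalings are familiar in physics. The collective phase response of noisy oscillators was formulated in \cite{Kawamura}, and the forcing of a deterministic network through a few nodes was studied in \cite{Kori,Zanette}. The noisy Adler equation is the standard description of one weakly forced oscillator \cite{PRK}. Rigorous results on the time scale $N$ include those of Bertini, Giacomin and Poquet for plane rotators \cite{BGP} and, closest to ours, those of Lu\c con and Poquet \cite{LP1,LP2}. The latter prove phase diffusion, without a stimulus, for a small bounded perturbation of a linear attraction to the mean, with noise on all components. The Fitzhugh-Nagumo field must be truncated to fit that setting. Periodic solutions of the untruncated mean field equation with linear coupling are constructed in \cite{LP3}, and a local bifurcation theory for electrical synapses is given in \cite{FV}. Our phase equation needs neither truncation, nor a small parameter, nor noise on the gating variables. We know of no earlier proof that one ordinary cell has an effect on the macroscopic state of such a network which does not vanish with $1/N$.

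Several ideas are borrowed. The use of an isochron map in It\^o's formula comes from \cite{GPS,LP1}, and derivatives with respect to the empirical measure are used as in \cite{DT}. The coupling of two copies of a cell follows \cite{HMS}, and the expression of stability through a Volterra equation follows \cite{CTV,Cormier}. The reduction for slow synapses goes back to \cite{Erm}. Our main technical step is to obtain the phase from a scalar equation for the synaptic input which is linear in the Klimontovich variable. No spectral theory of the degenerate Fokker-Planck operator is then required.

Section \ref{sec:gen} treats general conductance-based populations. In section \ref{sec:slow} the results are applied to networks with slow synapses. Section \ref{sec:par} checks the assumptions for the usual cell models and fixes the parameters used in section \ref{sec:slow}. Section \ref{sec:concl} is the conclusion.

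\section{Long time behavior of large-scale conductance-based networks in which one cell is stimulated}
\label{sec:gen}

\subsection{The dynamical system for the population}

The state of a cell is $z=(v,y)\in\mathcal X=\R\times\mathcal Y$. Here $v$ is the membrane potential and $y$ collects the gating, recovery and plasticity variables. The set $\mathcal Y$ is a finite product of closed nondegenerate intervals, bounded or not. We write $\mu(f)=\int f\,d\mu$. The states $Z_i=(V_i,Y_i)$, $i=1,\dots,N$, obey
\begin{equation}\label{net}
dV_i=\bigl[F(Z_i)+(m_t+1_{i\le\kappa}\,u_t)\,a(Z_i)\bigr]dt+\beta\,dB_i,\qquad dY_i=G(Z_i)\,dt,
\end{equation}
where the $B_i$ are independent Brownian motions, $\beta>0$, and
\[
\hn_t=\frac1N\sum_{j=1}^N\delta_{Z_j(t)},\qquad m_t=\hn_t(b),\qquad a(z)=(V_S-v)A(y).
\]
Thus $\hn_t$ is the Klimontovich variable, $m_t$ is the synaptic field, and cell $j$ sends the current $a(Z_i)b(Z_j)/N$ into cell $i$. The stimulus $u_t\in[0,\bar u]$ is a progressively measurable extra conductance. It is applied to a fixed number $\kappa$ of cells, the main case being $\kappa=1$. Throughout, we assume the following.
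\begin{itemize}
\item[(A1)] $F,G,A,b$ are smooth, and each of their derivatives of order $\ge0$ is bounded by $Ce^{C|z|}$ for some $C$. The functions $A,b$ are nonnegative and bounded.
\item[(A2)] $\mathcal Y$ is forward invariant under $\dot y=G(v(t),y)$ for every continuous $v(\cdot)$. The component $G_j$ depends only on $v,y_1,\dots,y_j$. The rate $\Lambda_j=-\partial_{y_j}G_j$ satisfies $\Lambda_j\ge\lambda_0>0$, and $|\partial^\alpha G_j|\le C_\alpha\Lambda_j$ for $|\alpha|\ge1$.
\item[(A3)] For some quadratic form $Q\ge0$ and some $c_0>0$, the function $E=1+(v-V_S)^2+Q(y)$ satisfies $|z|^2\le CE$ and $2(v-V_S)F+\nabla Q\cdot G\le C-c_0E$ on $\mathcal X$.
\end{itemize}
These assumptions hold for the Hodgkin-Huxley and Fitzhugh-Nagumo models, with or without the Hebbian synapses of \cite{GRT} (section \ref{sec:par}).

A cell which receives the total conductance $g$ has the generator
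\[
\LL_g=(F+ga)\,\partial_v+G\cdot\nabla_y+\tfrac12\beta^2\partial_v^2 .
\]
An \emph{input} is a measurable function of time with values in $(-g_*,g^*)$. Here $g^*>\sup b+\bar u$ is fixed, and $g_*>0$ satisfies $4g_*\sup A\le c_0$. Put $W=e^{\sqrt E}$. In this range $\LL_gE\le C-c_0E/2$, and $\sqrt E$ is Lipschitz. Hence, for every $p\ge1$,
\begin{equation}\label{lyap}
\LL_gW^p\le C_p-W^p,\qquad \E\,W^p(Z_t)\le e^{-t}\,\E\,W^p(Z_0)+C_p .
\end{equation}
The second bound holds for random progressively measurable inputs, and thus for each cell of \eqref{net}. In particular there is no explosion.

Let $\mathscr S$ be the space of smooth functions on $\mathcal X$ each of whose derivatives is bounded by a constant times a power of $W$. For a family of such functions, $f=O(\varepsilon)$ means that for each multi-index $\alpha$ there are $C,q$, common to the family, with $|\partial^\alpha f|\le C\varepsilon W^q$. A family which is $O(1)$ is called bounded.

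We fix functions $f_j\in C_c^\infty(\mathcal X)$ with dense span in $C_0(\mathcal X)$ and $\|f_j\|_{C^j}\le2^{-j}$. They form a bounded family. The distance $\dist(\mu,\mu')=\sup_j|\mu(f_j)-\mu'(f_j)|$ metrizes weak convergence of probability measures.

\subsection{Times which are short compared with the size of the population}

\begin{theorem}\label{thm:short}
Suppose that $\E\,W(Z_i(0))$ is bounded uniformly in $i$ and $N$. For any two stimuli and the same initial law, the laws of the trajectories $(Z_i(s))_{i>\kappa,\ s\le t}$ differ in total variation by at most $C\kappa\sqrt{t/N}$.
\end{theorem}

\begin{proof}
Use Girsanov's theorem to remove from each cell $i>\kappa$ the drift
\[
\beta\eta_i=a(Z_i)\,\frac1N\sum_{j\le\kappa}b(Z_j).
\]
The density is a martingale because the modified system does not explode. Under the new measure the cells $i>\kappa$ form a closed system, whose law does not depend on $u$. By \eqref{lyap}, the relative entropy of the old measure with respect to the new one is $\frac12\sum_{i>\kappa}\E\int_0^t\eta_i^2\le C\kappa^2t/N$. Pinsker's inequality gives the result.
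\end{proof}

\subsection{The response of one cell to a prescribed input}

Let $P_{s,t}=P^g_{s,t}$ be the transition operator of one cell with a deterministic input $g$. We first show that the cell forgets both its initial state and the remote past of its input.

\begin{lemma}\label{lem:cell}
There is $\lambda_1>0$ such that the following holds uniformly in $g$, in $s\le t$, and in $f$ in any bounded family.

(i) $P_{s,t}f=O(1)$ and $\nabla P_{s,t}f=O(e^{-\lambda_1(t-s)})$.

(ii) Let $j\ge1$, $0<\lambda<\lambda_1/(j+1)$ and $|h|_t=\sup_{s\le r\le t}e^{-\lambda(t-r)}|h(r)|$. The derivatives with respect to $g$ in bounded directions $h_1,\dots,h_j$ satisfy
\[
D_g^jP_{s,t}f[h_1,\dots,h_j]=O\Bigl(\prod_i|h_i|_t\Bigr),\qquad
\nabla D_g^jP_{s,t}f[h_1,\dots,h_j]=O\Bigl(e^{-\lambda(t-s)}\prod_i|h_i|_t\Bigr).
\]
\end{lemma}

\begin{proof}
We take $s=0$.

\emph{Step 1: change of measure.} Let $Z=(V,Y)$ start from $z=(v,y)$. For $z'=(v',y')$ define $Z'=(V',Y')$ by
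\[
V'_t=V_t+e^{-\lambda_0t/2}(v'-v),\qquad \dot Y'=G(V',Y'),\qquad Y'_0=y'.
\]
We claim that, with deterministic constants,
\begin{equation}\label{shift}
|\partial_{z'}^\alpha Z'_t|\le C_\alpha e^{-\lambda_0t/2},\qquad|\alpha|\ge1 .
\end{equation}
By (A2) and induction on $|\alpha|$ and $j$, the derivative $w=\partial^\alpha_{z'}Y'_j$ satisfies $|\dot w+\Lambda_jw|\le C\Lambda_je^{-\lambda_0t/2}$. Since $\Lambda_j-\lambda_0/2\ge\Lambda_j/2$, a large multiple of $e^{-\lambda_0t/2}$ is a supersolution. This proves \eqref{shift}.

Let $g'=g+\sum_i\tau_ih_i$, where each $h_i$ is bounded by one and supported in a unit interval. Put
\[
\beta\eta_t=(F+g'a)(Z'_t)-(F+ga)(Z_t)+\tfrac{\lambda_0}2e^{-\lambda_0t/2}(v'-v),\qquad
\mathsf L_t=\exp\Bigl(\int_0^t\eta\,dB-\frac12\int_0^t\eta^2\Bigr).
\]
Under $\mathsf L_t\cdot\mathbb P$, the process $B'=B-\int\eta$ is Brownian and $Z'$ is a cell with input $g'$ started from $z'$. This cell does not explode and $Z-Z'$ is bounded, so $\mathsf L$ is a martingale. Hence $P^{g'}_{0,t}f(z')=\E[\mathsf L_tf(Z'_t)]$.

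Every derivative of $\eta_t$ of positive order in $(z',\tau)$ is bounded by $CW(Z'_t)^q(e^{-\lambda_0t/2}+\sum|h_i(t)|)$. By Kolmogorov's criterion, $\mathsf L_t$ has a version which is smooth in $(z',\tau)$. Each derivative of $\log\mathsf L_t$ is the sum of a term $\int\partial^\alpha\eta\,dB'$ and of terms $\int\partial^{\alpha_1}\eta\,\partial^{\alpha_2}\eta\,dt$ with $\alpha_1,\alpha_2\neq0$. By \eqref{lyap} and Burkholder's inequality, its moments under $\mathsf L_t\cdot\mathbb P$ are bounded by powers of $W(z')$, uniformly in $t$.

All derivatives of $\mathsf L_tf(Z'_t)$ therefore have locally bounded $L^1$ norms, and Fubini's theorem allows differentiation under the expectation. It follows that $P_{0,t}$, and its derivatives in the directions $h_i$, map bounded families to bounded families, uniformly in $t$. Separating the terms in which $f$ is not differentiated, we also get
\begin{equation}\label{grad}
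|\partial^\alpha P_{0,t}f|\le CW^q\bigl[(P_{0,t}f^2)^{1/2}+e^{-\lambda_0t/2}\bigr],\qquad|\alpha|\ge1 .
\end{equation}

\emph{Step 2: contraction.} This is the weak Harris argument of \cite{HMS}. Take $g'=g$ and put $\bar W=W(z)+W(z')$. By \eqref{shift}, and because $\log W$ is Lipschitz, there is $q$ with
\[
\E\int_0^\infty\eta^2\le C|z-z'|^2\,\bar W^{2q}.
\]
This bounds the relative entropy of the law of $Z'_t$ under $\mathbb P$ with respect to the transition law from $z'$. Let $\mathrm{TV}$ be the total variation distance between these two laws.

For $M\ge1$ put $d(z,z')=\min(1,M|z-z'|\bar W^q)$. Let $d_t(z,z')$ be the least mean of $d$ over couplings of the transition laws from $z$ and $z'$. Then $d_t\le\E\,d(Z_t,Z'_t)+\mathrm{TV}$. If $d<1$, Pinsker's inequality gives $d_t\le C(e^{-\lambda_0t/2}+M^{-1})\,d$. On the set $\bar W\le8C_1$, the Bretagnolle-Huber inequality bounds $\mathrm{TV}$ away from one, and $\E\,d(Z_t,Z'_t)\to0$ uniformly. Thus there are $M,t_0$ and $\varepsilon\in(0,\frac12)$ such that, for $t\ge t_0$,
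\[
d_t\le d/2\ \text{ if }d<1,\qquad d_t\le1-\varepsilon\ \text{ if }\bar W\le8C_1,\qquad P_{0,t}W\le W/4+C_1 .
\]
Let $\tilde d=(d\,(1+\varsigma\bar W))^{1/2}$ with $\varsigma>0$. By Cauchy-Schwarz, the square of its transport cost at time $t$ is at most $d_t\,(1+\varsigma\bar W/4+2\varsigma C_1)$. If $d<1$ or $\bar W\le8C_1$, this is at most $(1-\varepsilon)(1+2\varsigma C_1)\,\tilde d^{\,2}$. Otherwise it is at most $(1+4\varsigma C_1)(1+8\varsigma C_1)^{-1}\tilde d^{\,2}$. For small $\varsigma$ both factors are less than one. They do not depend on the input, so the contraction can be iterated.

For $f$ in a bounded family, $|f(z)-f(z')|\le C\tilde d^{\,1/2}\bar W^{q'}$. Cauchy-Schwarz and \eqref{lyap} then give
\[
|P_{0,t}f(z)-P_{0,t}f(z')|\le Ce^{-\lambda't}\,\bar W^{q''},
\]
with a rate $\lambda'>0$ independent of the family. Now apply \eqref{grad} on $[0,t/2]$ to $P_{t/2,t}f-P_{t/2,t}f(z_0)$, with $z_0$ fixed. This proves (i).

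\emph{Step 3: memory of the input.} Cut each $h_i$ into its restrictions to the intervals $[k,k+1)$. Consider the term in which $h_i$ is restricted to the interval $k_i$. It is a product of differentiated transition operators on these marked intervals and of ordinary transition operators on the stretches between them.

The differentiated operators preserve bounded families and annihilate constants. By (i), a stretch of length $l$ gains a factor $e^{-\lambda_1l}$ modulo constants. The term is therefore $O(e^{-\lambda_1(t-\min k_i)})$, and its gradient is $O(e^{-\lambda_1t})$, both multiplied by $\prod_ie^{\lambda(t-k_i)}|h_i|_t$. Summation over the $k_i$ gives (ii).
\end{proof}

We record two consequences. First, an input $g$ defined on $\R$ determines probability measures $\nu^g_t$ by $\nu^g_t(f)=\lim_{s\to-\infty}P^g_{s,t}f(z)$. They satisfy $\nu^g_sP^g_{s,t}=\nu^g_t$, $\nu^g_t(W^p)\le C_p$, and
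\begin{equation}\label{erg}
P^g_{s,t}f-\nu^g_t(f)=O(e^{-\lambda_1(t-s)}).
\end{equation}
Secondly, let $Z$ be a cell with a random input $g'$, and let $g$ be a continuous input which is known at time $s$. It\^o's formula for $P^g_{r,t}f(Z_r)$ gives
\begin{equation}\label{duh}
f(Z_t)=P^g_{s,t}f(Z_s)+\int_s^t(g'_r-g_r)\,(a\,\partial_vP^g_{r,t}f)(Z_r)\,dr+\beta\int_s^t\partial_vP^g_{r,t}f(Z_r)\,dB_r .
\end{equation}

\subsection{The mean field equation, its rhythms and their phase}
\label{sec:phase}

The MVFP equation associated with \eqref{net} does not contain the stimulus. It reads
\[
\partial_tn=-\partial_v\bigl[(F+n(b)\,a)\,n\bigr]-\nabla_y\cdot(Gn)+\tfrac12\beta^2\partial_v^2n .
\]
Its solution with initial value $\mu$ is $S_t\mu=\mu P^g_{0,t}$, where the field $g$ solves
\begin{equation}\label{self}
g(t)=\mu(P^g_{0,t}b),\qquad t\ge0 .
\end{equation}
By \eqref{duh} and Picard iteration, \eqref{self} has exactly one solution when $\mu(W^q)<\infty$, for a fixed large $q$.

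Let $\gamma$ be a continuous periodic input such that $n_t=\nu_t^\gamma$ satisfies $n_t(b)=\gamma(t)$. We call it a \emph{stationary state} if it is constant. Otherwise we call it a \emph{rhythm}, and $T$ denotes its least period. We put $\mathcal O=\{n_t:t\in\R\}$ and $\gamma_\theta=\gamma(\theta+\cdot)$. The function $\gamma$ is smooth, because $\frac d{dt}n_t(f)=n_t(\LL_{\gamma(t)}f)$ and $\LL_g$ preserves $\mathscr S$.

By \eqref{duh}, the linearization of \eqref{self} about $\gamma$ is the Volterra equation
\begin{equation}\label{lin}
h(t)=f(t)+\int_0^tK(t,s)h(s)\,ds,\qquad K(t,s)=n_s(a\,\partial_vP^\gamma_{s,t}b).
\end{equation}
The kernel is $T$-periodic in the pair $(t,s)$ and is bounded by $Ce^{-\lambda_1(t-s)}$. Comparing $\gamma_\theta$ with $\gamma$ in \eqref{duh} and letting $\theta\to0$, we find
\begin{equation}\label{neutral}
\dot\gamma(t)=\int_{-\infty}^tK(t,s)\dot\gamma(s)\,ds .
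\end{equation}
Let $C_\lambda$ be the space of continuous functions on $[0,\infty)$ with finite norm $\|f\|_\lambda=\sup_te^{\lambda t}|f(t)|$. We say that $\gamma$ is \emph{linearly stable} if there is $\lambda>0$ such that the solution of \eqref{lin} belongs to $\R\dot\gamma+C_\lambda$ for every $f\in C_\lambda$. This is the Floquet condition, written for the field: up to a shift of phase, perturbations decay exponentially.

In the rest of this subsection $\gamma$ is a linearly stable rhythm. Let $K_\theta$ be the Volterra operator with kernel $K(\theta+t,\theta+s)$.

\begin{lemma}\label{lem:iso}
For all sufficiently small $\lambda>0$ and all $\theta$, the map $\Aop_\theta(\tau,w)=(1-K_\theta)(\tau\dot\gamma_\theta+w)$ is an isomorphism from $\R\times C_\lambda$ onto $C_\lambda$.
\end{lemma}

\begin{proof}
Let $\bar\lambda$ be the rate in the definition of stability, and take $\lambda<\min(\bar\lambda,\lambda_1)$. The map is bounded by \eqref{neutral}. It is injective because Volterra equations have unique solutions and $\dot\gamma$ does not decay.

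For surjectivity at $\theta=0$, note that the two components of $h$ depend continuously on $f\in C_{\bar\lambda}$, by the closed graph theorem. Cut $f\in C_\lambda$ into continuous pieces supported in $[kT,(k+2)T]$. By periodicity, the response to the $k$th piece vanishes before $kT$. Afterwards it equals $c_k\dot\gamma(t)+O(e^{-\lambda kT-\bar\lambda(t-kT)})$, with $c_k=O(e^{-\lambda kT})$. The sum of these responses lies in $\R\dot\gamma+C_\lambda$.

For $0<\theta<T$, solve the equation on $[\theta,\infty)$ and extend the solution by a constant to $[0,\theta]$. The extension solves \eqref{lin} with a forcing in $C_\lambda$, so the previous case applies.
\end{proof}

We write $\ell_\theta$ for the first component of $\Aop_\theta^{-1}$, and fix such a $\lambda$ below $\lambda_1/5$. For $x=(\theta,w)$ with $\|w\|_\lambda$ small, define
\[
e(z;x)(t)=\gamma_\theta(t)+w(t)-P^{\gamma_\theta+w}_{0,t}b(z),\qquad \mathcal E(x,\mu)=\int e(z;x)\,\mu(dz).
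\]
The equation $\mathcal E(x,\mu)=0$ says that the field generated by $\mu$ is $\gamma_\theta+w$, so that $\theta$ is its asymptotic phase. This equation is linear in $\mu$.

The function $e$, and its derivatives in $(z,x)$ of order at most three, are bounded in $C_\lambda$ by $CW(z)^q$. For a derivative which involves $z$ or $w$ this follows from Lemma \ref{lem:cell}, since $|h|_t\le e^{-\lambda t}\|h\|_\lambda$. For the others, the mean value theorem in $w$ reduces the claim to $w=0$. There we have
\[
e(z;\theta,0)(t)=\lim_{s\to-\infty}\bigl(P^{\gamma_\theta}_{s,0}-1\bigr)P^{\gamma_\theta}_{0,t}b\,(z).
\]
The operator in parentheses and its $\theta$-derivatives annihilate constants and preserve bounded families, uniformly in $s$. The gradients of $P^{\gamma_\theta}_{0,t}b$ and of its $\theta$-derivatives are $O(e^{-\lambda t})$. The claim follows, and $e$ is a $C^2$ map into $C_\lambda$.

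Increase $q$ so that $W^q$ also controls $P_{s,t}f$, $\nabla P_{s,t}f$, $a\,\partial_vP_{s,t}f$ and $D_gP_{s,t}f$ in Lemma \ref{lem:cell}, for $f\in\{b,f_1,f_2,\dots\}$. Fix $p>2q$ and put
\[
\mathcal K=\{\mu:\mu(W^p)\le C_p+2\}.
\]
This set is compact and forward invariant under $S_t$.

\begin{lemma}\label{lem:theta}
For some $r_0>0$ there is a continuous map $\Theta$ from $\mathcal U=\{\mu\in\mathcal K:\dist(\mu,\mathcal O)\le r_0\}$ to $\R/T\mathbb Z$, with $\Theta(n_\theta)=\theta$ and
\begin{equation}\label{attr}
\dist(S_t\mu,n_{\Theta(\mu)+t})\le Ce^{-\lambda t}.
\end{equation}
There are continuous functions $\psi,\chi$ on $\mathcal X\times\mathcal U$ with the following properties. The family $\psi(\cdot,\mu)$ is bounded in $\mathscr S$, the derivative $\partial_v\psi$ is jointly continuous, and $|\partial_v\psi|^2+|\chi|\le CW^{2q}$. As long as $\hn_t(W^p)<C_p+2$ and $\dist(\hn_t,\mathcal O)<r_0$,
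\begin{equation}\label{ito}
d\Theta(\hn_t)=dt+\frac1N\Bigl[\frac{\beta^2}2\hn_t(\chi)+\sum_{i\le\kappa}u_t\,(a\,\partial_v\psi)(Z_i)\Bigr]dt+\frac\beta N\sum_{i=1}^N\partial_v\psi(Z_i)\,dB_i ,
\end{equation}
where $\psi,\chi$ are evaluated at $\mu=\hn_t$. For $\psi_\theta=\psi(\cdot,n_\theta)$ one has
\begin{equation}\label{psi}
\partial_v\psi_\theta(z)=\ell_\theta\bigl(t\mapsto\partial_vP^\gamma_{\theta,\theta+t}b(z)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $W^{2q}$ is uniformly integrable on $\mathcal K$, the maps $\mathcal E$, $D_x\mathcal E$ and $D_x^2\mathcal E$ are jointly continuous in $(x,\mu)$. At $x=(\theta,0)$, $\mu=n_\theta$, we have $\mathcal E=0$ and, by \eqref{duh}, $D_x\mathcal E=\Aop_\theta$. The implicit function theorem gives a continuous solution $x(\mu)=(\Theta(\mu),w(\mu))$ near each point of $\mathcal O$. The local solutions agree, because the solution of \eqref{self} and its decomposition as $\gamma_\theta+w$ are unique.

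For small $r_0$, the operator $\Aop_\mu=D_x\mathcal E(x(\mu),\mu)$ has a uniformly bounded inverse on $\mathcal U$. Lemma \ref{lem:cell} gives \eqref{attr}. By uniqueness, $\Theta(S_t\mu)=\Theta(\mu)+t$ whenever both measures lie in $\mathcal U$.

Put $X(z,\mu)=-\Aop_\mu^{-1}e(z;x(\mu))$ and let $\psi$ be its first component. Its bounds follow from Lemma \ref{lem:cell}(i), and \eqref{psi} holds by definition. For $\mu=N^{-1}\sum\delta_{z_j}$ satisfying the two strict inequalities, $x$ is a $C^2$ function of $(z_1,\dots,z_N)$. Differentiating $\sum_je(z_j;x)=0$ once and twice gives
\[
\nabla_{z_i}\Theta=\frac1N\nabla\psi(z_i,\mu),\qquad
\partial_{v_i}^2\Theta=\frac1N\partial_v^2\psi(z_i,\mu)+\frac1{N^2}\chi(z_i,\mu).
\]
Here $\chi(z,\mu)$ is the first component of
\[
-\Aop_\mu^{-1}\bigl\{D_x^2\mathcal E\,[\partial_vX,\partial_vX]+2\,\partial_vD_xe(z;x)[\partial_vX]\bigr\}.
\]

It\^o's formula now gives \eqref{ito}, with $\hn_t(\LL_{m_t}\psi)\,dt$ in place of the first $dt$. It remains to show that $\mu(\LL_{\mu(b)}\psi(\cdot,\mu))=1$ for such $\mu$. Dynkin's formula gives $\|\mathcal E(x(\mu),S_t\mu)\|_\lambda\le Ct$ for small $t$. Since $\mu(X(\cdot,\mu))=0$, it follows that
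\[
x(S_t\mu)-x(\mu)=(S_t\mu-\mu)(X(\cdot,\mu))+o(t).
\]
The first component of the left side equals $t$. Divide by $t$ and let $t\to0$.
\end{proof}

For a linearly stable stationary state we have $\dot\gamma=0$. Lemma \ref{lem:iso} and the proof of \eqref{attr} then hold with the variables $\tau$, $\theta$ and $\Theta$ deleted.

\subsection{The phase equation for the finite network}

From now on the initial states are independent, with law $n_0$. By \eqref{lyap}, all moments of $W(Z_i(t))$ are bounded uniformly in $i$, $t$ and $N$.

\begin{theorem}\label{thm:conf}
Let $\gamma$ be a linearly stable rhythm or stationary state. For any stimuli with values in $[0,\bar u]$ and every $k$,
\[
\sup_{t\le N^k}\dist(\hn_t,\mathcal O)\to0\quad\text{in probability},\qquad
\mathbb P\Bigl(\sup_{t\le N^k}\hn_t(W^p)\le C_p+1\Bigr)\to1 .
\]
In particular the stimulus has no macroscopic effect on a stationary state over these times.
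\end{theorem}

\begin{proof}
By \eqref{lyap},
\[
\hn_t(W^p)\le e^{-t}\hn_0(W^p)+C_p(1-e^{-t})+\int_0^te^{-(t-s)}d\mathcal M_s ,
\]
where $\mathcal M$ is a martingale. Its oscillation on a unit interval is $O(N^{-1/2})$ in every $L^l$. A union bound with $l$ large proves the second assertion, for every $k$. Let $\mathcal G$ be the corresponding event with $k+1$ in place of $k$.

Fix an integer $L$ and a time $s\le N^k$. Let $g$ be the field of the solution of the MVFP equation which starts from $\hn_s$ at time $s$. Averaging \eqref{duh} over the cells, we get for $s\le t\le s+2L$
\[
(\hn_t-S_{t-s}\hn_s)(f)=\int_s^t(m_r-g_r)\,\hn_r(a\,\partial_vP^g_{r,t}f)\,dr+\xi_t .
\]
The remainder $\xi_t$ consists of the stochastic integrals and the $\kappa$ stimulus terms. It is $O(N^{-1/2})$ in every $L^l$. On $\mathcal G$ the factor $\hn_r(a\,\partial_vP^g_{r,t}f)$ is bounded for $f\in\{b,f_j\}$. Take first $f=b$ and apply Gronwall's lemma to $\|1_{\mathcal G}(m_t-g_t)\|_{L^l}$. Then take $f=f_j$. This gives
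\[
\bigl\|1_{\mathcal G}\,(\hn_t-S_{t-s}\hn_s)(f_j)\bigr\|_{L^l}\le C_{L,l}\,N^{-1/2}.
\]
For $s=0$ the same bound holds with $n_t$ in place of $S_t\hn_0$.

Given $\varepsilon<r_0$, only finitely many $f_j$ are relevant at accuracy $\varepsilon/2$. On a time interval of length $1/N$, the oscillation of each of these differences is $O(1/N)$ in $L^l$. A union bound shows that, with probability tending to one, $\dist(\hn_t,n_t)\le\varepsilon/2$ for $t\le2L$ and
\[
\dist(\hn_t,S_{t-s}\hn_s)\le\varepsilon/2\qquad\text{for all integers }s\le N^k\text{ and all }t\in[s,s+2L].
\]
Choose $L$ so that the right side of \eqref{attr} is at most $\varepsilon/2$ for $t\ge L$. If $\hn_{jL}$ is within $\varepsilon$ of $\mathcal O$, then so is $\hn_t$ for $(j+1)L\le t\le(j+2)L$. Induction on $j$ ends the proof.
\end{proof}

Let now $\gamma$ be a rhythm. We consider the stimuli
\begin{equation}\label{stim}
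u_t=U(\Omega_Nt,m_t),\qquad\Omega_N=1+\Delta/N ,
\end{equation}
where $\Delta\in\R$ is a detuning. The function $U$ is smooth and $T$-periodic in its first argument, and $0\le U\le\bar u$ on $\R\times[0,\sup b]$. If $U$ does not depend on its second argument, the stimulus is a prescribed periodic signal.

When the rhythm leads the clock by $\theta$, a stimulated cell receives the input
\[
g^\theta(t)=\gamma(t+\theta)+U(t,\gamma(t+\theta)).
\]
We define the following quantities, none of which depends on $N$:
\begin{gather*}
c_*=\frac{\beta^2}{2T}\int_0^Tn_t(\chi(\cdot,n_t))\,dt,\qquad
\sigma^2=\frac{\beta^2}T\int_0^Tn_t(|\partial_v\psi_t|^2)\,dt,\\
H(\theta)=\frac1T\int_0^TU(t,\gamma(t+\theta))\;\nu_t^{g^\theta}(a\,\partial_v\psi_{t+\theta})\,dt,\qquad
\zeta(t)=n_t(a\,\partial_v\psi_t).
\end{gather*}
The functions $H$ and $\zeta$ are continuous and $T$-periodic. The next lemma identifies $\zeta$ as the collective phase response.

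\begin{lemma}\label{lem:prc}
For a linearly stable rhythm, $\ell_0(f)=\int_0^\infty\zeta(s)f(s)\,ds$. Consequently $\zeta\not\equiv0$ and $\sigma>0$.
\end{lemma}

\begin{proof}
Let $h_s(t)$, $t\ge s$, solve $h_s(t)=K(t,s)+\int_s^tK(t,r)h_s(r)\,dr$. By \eqref{psi}, $\zeta(s)=\ell_s(K(s+\cdot,s))$. Hence $h_s(t)=\zeta(s)\dot\gamma(t)+O(e^{-\lambda(t-s)})$, uniformly in $s$. The solution of \eqref{lin} is $f(t)+\int_0^th_s(t)f(s)\,ds$, and the formula follows on letting $t\to\infty$. Since $\ell_0\ne0$, the function $\zeta$ does not vanish identically. Neither, therefore, does $n_t(|\partial_v\psi_t|^2)$.
\end{proof}

\begin{theorem}\label{thm:phase}
Let $\gamma$ be a linearly stable rhythm, let the initial states be independent with law $n_0$, and let the stimulus be \eqref{stim}. There are continuous real processes $\theta^N$ such that, for every $k$, the following holds as $N\to\infty$.

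(a) $\sup_{t\le N^k}\dist(\hn_t,\,n_{\Omega_Nt+\theta^N_t})\to0$ in probability.

(b) The process $(\theta^N_{N\tau})_{\tau\ge0}$ converges in law to the solution of the noisy Adler equation
\begin{equation}\label{adler}
d\theta=\bigl(c_*-\Delta+\kappa H(\theta)\bigr)d\tau+\sigma\,dB,\qquad\theta_0=0 .
\end{equation}

(c) If $t_N/N\to\infty$ and $t_N\le N^k$, then $\theta^N_{t_N}$ modulo $T$ converges in law to the invariant distribution $\Pi$ of \eqref{adler} on $\R/T\mathbb Z$.
\end{theorem}

\begin{proof}
Let $\theta^N_t$ be a continuous lift of $\Theta(\hn_t)-\Omega_Nt$ which starts in $[-T/2,T/2)$. We stop it at the first time when one of the strict inequalities of Lemma \ref{lem:theta} fails, and set it equal to zero if that time is zero. By Theorem \ref{thm:conf}, the stopping time exceeds any given power of $N$ with probability tending to one. Since $\Theta$ is continuous on the compact set $\mathcal U$, (a) follows, and $\theta_0^N\to0$ in probability.

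From \eqref{ito} and the moment bounds,
\begin{equation}\label{incr}
\|\theta^N_t-\theta^N_s\|_{L^4}\le C\bigl(\sqrt{(t-s)/N}+(t-s)/N\bigr).
\end{equation}
The rescaled process, taken modulo $T$ at the initial time, is therefore tight on any window $[s_N,s_N+N\tau]$ with $s_N\le N^k$. We identify its limit points.

Cut the window into blocks of length $L$, a multiple of $T$. On the block which starts at $s$, put $\theta=\theta^N_s$ and $s'=\Omega_Ns$. By (a) and \eqref{incr},
\begin{equation}\label{block}
\sup_{t\le L}\dist(\hn_{s+t},n_{s'+t+\theta})\to0\quad\text{in probability, uniformly in }s .
\end{equation}
The maps $\mu\mapsto\mu(\chi(\cdot,\mu))$ and $\mu\mapsto\mu(|\partial_v\psi(\cdot,\mu)|^2)$ are bounded and continuous on $\mathcal U$. Hence the term containing $\chi$ in \eqref{ito} contributes the drift $c_*$, and the bracket of the martingale term converges to $\sigma^2\tau$.

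For $i\le\kappa$, let $\Xi_t=u_t\,(a\,\partial_v\psi)(Z_i(t),\hn_t)$, set equal to zero after the stopping time. By \eqref{block} and the moment bounds, $\Xi_{s+t}$ differs by $o(1)$ in $L^1$ from
\[
\tilde\Xi_t=U\bigl(s'+t,\gamma(s'+t+\theta)\bigr)\,(a\,\partial_v\psi_{s'+t+\theta})(Z_i(s+t)).
\]
Likewise, the input of cell $i$ differs by $o(1)$ in $L^2$ from $g^\theta(s'+t)$, which is known at time $s$. Formulas \eqref{duh} and \eqref{erg} give
\[
\E\,\Bigl|\E\Bigl[\int_0^L\tilde\Xi_t\,dt\Bigm|\mathcal F_s\Bigr]-LH(\theta)\Bigr|\le C+o(1),
\]
with $C$ independent of $L$.

The block integrals of $\tilde\Xi$, minus their conditional means, are martingale differences of size $O(L)$ in $L^2$. There are $O(N/L)$ of them, so the maximum of their partial sums is $O(\sqrt{NL})$. Using \eqref{incr} again, we obtain
\[
\limsup_{N\to\infty}\ \E\sup_{t\le N\tau}\Bigl|\frac1N\int_{s_N}^{s_N+t}\bigl(\Xi_r-H(\theta^N_r)\bigr)dr\Bigr|\le\frac{C\tau}L .
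\]
As $L$ is arbitrary, every limit point solves the equation in \eqref{adler}, with some initial law. The drift is bounded and $\sigma>0$, so uniqueness in law holds. The choice $s_N=0$ gives (b).

For (c), take $s_N=t_N-N\tau$. Every limit point of $\theta^N_{t_N}$ is then the law at time $\tau$ of a solution of this equation on the circle. By Doeblin's condition that law tends to $\Pi$ as $\tau\to\infty$, uniformly in the initial law.
\end{proof}

\subsection{Entrainment of the population by one cell}

Theorem \ref{thm:phase} determines the population probability distribution $\E\,\hn_t$ of \cite{GRT} beyond the range of the mean field equation. For the times in (c) and bounded continuous $f,f'$,
\begin{align*}
\E\,\hn_{t_N}(f)&=\int n_{\Omega_Nt_N+\theta}(f)\,\Pi(d\theta)+o(1),\\
\E\,\hn_{t_N}(f)\,\hn_{t_N}(f')&=\int n_{\Omega_Nt_N+\theta}(f)\,n_{\Omega_Nt_N+\theta}(f')\,\Pi(d\theta)+o(1).
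\end{align*}
Thus the second moment of the Klimontovich variable no longer factorizes. Without a stimulus $\Pi$ is uniform, and the phase of the rhythm is independent of the clock. We say that the rhythm is \emph{entrained} if $\Pi$ is not uniform. The distribution $\Pi$ determines the law of the macroscopic state, since $\theta\mapsto n_\theta$ is one to one on $\R/T\mathbb Z$.

\begin{theorem}\label{thm:entr}
Let $\gamma$ be a linearly stable rhythm and $\kappa=1$. There is an integer $j\ge1$ such that, for all small $\delta>0$ and every $\Delta$, the rhythm is entrained by
\[
U(t,m)=\begin{cases}\delta\,(1+\cos(2\pi jt/T))&\text{if $\zeta$ is not constant},\\
\delta\,(1+\cos(2\pi jt/T))\,m&\text{if $\zeta$ is constant}.\end{cases}
\]
\end{theorem}

\begin{proof}
The uniform law is invariant for \eqref{adler} exactly when $H$ is constant. Write $U=\delta U_0$. By \eqref{duh} and Lemma \ref{lem:cell}, $\nu_t^{g^\theta}(f)-n_{t+\theta}(f)=O(\delta)$ for $f$ in a bounded family. Therefore
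\begin{equation}\label{Hexp}
H(\theta)=\frac\delta T\int_0^TU_0(t,\gamma(t+\theta))\,\zeta(t+\theta)\,dt+O(\delta^2).
\end{equation}
If $\zeta$ is not constant, choose $j\ge1$ so that its $j$th Fourier coefficient is nonzero. If $\zeta$ is constant, it is nonzero by Lemma \ref{lem:prc}, and we choose $j\ge1$ so that the $j$th coefficient of $\gamma$ is nonzero. In both cases the first term of \eqref{Hexp} is a constant plus a nonzero sinusoid.
\end{proof}

In the exceptional second case the stimulus uses only the clock and the field received by the stimulated cell itself. For the tuned frequency $\Delta=c_*+\kappa\bar H$, where $\bar H$ is the mean of $H$, the invariant distribution is explicit:
\begin{equation}\label{gibbs}
\Pi(d\theta)\ \propto\ \exp\Bigl(\frac{2\kappa}{\sigma^2}\int_0^\theta(H-\bar H)\Bigr)d\theta .
\end{equation}

\section{Application to large-scale networks with slow activity-dependent synapses}
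\label{sec:slow}

\subsection{The synapses and the locking of their rhythm}

We now show that linearly stable rhythms occur for every cell model, and that one cell can lock them tightly. Take any $F,G$ satisfying (A1)--(A3), any $\beta>0$, and $A\equiv1$. We denote the state of this cell by $\xi$, its transition operator by $\bar P$, and the rate of Lemma \ref{lem:cell} for $\bar P$ by $\lambda_1$.

We attach to each cell two slow traces $\phi=(\phi_1,\phi_2)\in[0,1]^2$ of its activity, and let its synaptic output depend on their difference:
\begin{equation}\label{syn}
\dot\phi_1=\epsilon\,(\Sigma(v)-\phi_1),\qquad\dot\phi_2=\epsilon\,(\phi_1-\phi_2),\qquad
b(\phi)=g_\circ+J_\circ\tanh\frac{\phi_1-\phi_2}\rho .
\end{equation}
Here $\Sigma$ is a logistic sigmoid and $|J_\circ|<g_\circ$. The enlarged cell $z=(\xi,\phi)$ satisfies (A1)--(A3) for each $\epsilon>0$. We write the equations for the traces as $\dot\phi=\epsilon(\sM\phi+\Sigma(v)\se)$, where
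\[
\sM=\begin{pmatrix}-1&0\\1&-1\end{pmatrix},\qquad\se=\begin{pmatrix}1\\0\end{pmatrix},\qquad\|e^{t\sM}\|\le Ce^{-t/2}.
\]

\begin{theorem}\label{thm:slow}
There are $\Sigma,g_\circ,J_\circ,\rho$ such that the network with the synapses \eqref{syn} has a linearly stable rhythm for all small $\epsilon$. Apply to one cell the stimulus $U(t)=\delta(1+\cos(2\pi t/T))$, with the tuned frequency $\Delta=c_*+\bar H$. Then the distribution $\Pi$ of Theorem \ref{thm:phase} satisfies
\[
\lim_{\delta\to0}\ \liminf_{\epsilon\to0}\ \Bigl|\int e^{2\pi i\theta/T}\,\Pi(d\theta)\Bigr|=1 .
\]
\end{theorem}

The modulus in this formula is the phase locking value between the population and the clock. It is computed after the limit $N\to\infty$, and it vanishes when there is no stimulus.

For a constant input $g$, let $\bar\nu^g$ be the invariant law of $\xi$ and put $R(g)=\bar\nu^g(\Sigma)$. By \eqref{duh}, $R$ is of class $C^1$, with
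\begin{equation}\label{Rprime}
R'(g)=\int_0^\infty\bar\nu^g(a\,\partial_v\bar P^g_{0,t}\Sigma)\,dt .
\end{equation}
We choose the parameters according to the following lemma, which is proved in section \ref{sec:par}.

\begin{lemma}\label{lem:plane}
There are $\Sigma,g_\circ,J_\circ,\rho$ for which the planar system $\dot\Phi=\sM\Phi+R(b(\Phi))\se$ has a hyperbolic attracting cycle with the following property. Write the cycle as a $2\pi$-periodic function $\Phi^0(\alpha)$ of the angle $\alpha=\omega^0t$, and put $\gamma^0=b(\Phi^0)$. Let $\mathsf p$ be the periodic solution of the adjoint variational equation with $\mathsf p\cdot(\Phi^0)'=1$. Then $\zeta^0=R'(\gamma^0)\,\mathsf p\cdot\se/\omega^0$ has a nonzero first Fourier coefficient.
\end{lemma}

In the rest of this section all $O(\cdot)$ estimates are uniform in small $\epsilon$.

\subsection{The response of one cell with slow traces}

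Step 1 of Lemma \ref{lem:cell} applies to the enlarged cell uniformly in $\epsilon$. Indeed $\eta$ does not involve $\phi$, and the derivatives of the shifted traces are bounded because $\epsilon\int_0^\infty\|e^{\epsilon t\sM}\|dt\le C$. Thus $P_{s,t}f=O(1)$ for a bounded family of $f$. Since the traces obey linear equations and do not act on $\xi$,
\[
\nabla_\phi P_{s,t}f=e^{\epsilon(t-s)\sM^\top}P_{s,t}\nabla_\phi f=O(e^{-\epsilon(t-s)/2}).
\]
Let $\bar P$ act on $\xi$ with $\phi$ frozen. Duhamel's formula reads
\begin{equation}\label{duhslow}
P_{s,t}f=\bar P_{s,t}f+\epsilon\int_s^t\bar P_{s,r}\bigl[(\sM\phi+\Sigma\se)\cdot\nabla_\phi P_{r,t}f\bigr]dr .
\end{equation}
With Lemma \ref{lem:cell}(i) for $\bar P$, it gives
\begin{equation}\label{slowgrad}
\nabla_\xi P_{s,t}f=O\bigl(e^{-\lambda_1(t-s)}+\epsilon e^{-\epsilon(t-s)/2}\bigr),\qquad
\nabla_\xi P_{s,t}b=O(\epsilon e^{-\epsilon(t-s)/2}).
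\end{equation}

Put $\mathsf D_r=\nabla_\phi P_{r,t}b$. By \eqref{slowgrad} and the backward equation, both $\nabla_\xi\mathsf D_r$ and $\partial_r\mathsf D_r$ are $O(\epsilon e^{-\epsilon(t-r)/2})$. In \eqref{duhslow} for $f=b$, we may therefore replace $\mathsf D_r(\cdot,\phi)$ by $\mathsf D_s(\xi_*,\phi)$, where $\xi_*$ is a fixed point of the state space. The error in the bracket is $O(\epsilon(1+r-s)e^{-\epsilon(t-r)/2})$.

Now apply $\partial_v$. This annihilates the term containing $\sM\phi$ and multiplies the error by $e^{-\lambda_1(r-s)}$. After returning from $\xi_*$ to $\xi$, we have
\begin{equation}\label{dvb}
\partial_vP_{s,t}b=\epsilon\,(e^{\epsilon(t-s)\sM}\se)\cdot P_{s,t}\nabla b\ \int_s^t\partial_v\bar P_{s,r}\Sigma\,dr+O(\epsilon^2e^{-\epsilon(t-s)/2}).
\end{equation}

Suppose next that the input $g$ is defined on $\R$ and has Lipschitz constant $O(\epsilon)$. Let $\Phi$ be the bounded solution of $\dot\Phi=\epsilon(\sM\Phi+R(g)\se)$. Comparing $g$ with the constant $g(s)$ in \eqref{duh}, we find two estimates. The $\xi$-marginal of $\nu_s^g$ differs from $\bar\nu^{g(s)}$ by $O(\epsilon)$ on bounded families, and
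\[
\partial_v\bigl(\bar P^g_{s,r}-\bar P_{s,r}^{g(s)}\bigr)\Sigma=O\bigl(\epsilon(r-s)^2e^{-\lambda_1(r-s)}\bigr).
\]
For the process with marginals $\nu^g_t$,
\[
\phi(t)-\Phi(t)=\epsilon\int_{-\infty}^te^{\epsilon(t-r)\sM}\se\,\bigl(\Sigma(V_r)-R(g(r))\bigr)dr .
\]
The last factor has mean $O(\epsilon)$, and its covariances decay at the rate $\lambda_1$ by \eqref{erg}. Hence
\begin{equation}\label{var}
\nu_t^g(|\phi-\Phi(t)|^2)=O(\epsilon).
\end{equation}
Multiply \eqref{dvb} by $a$ and integrate against $\nu_s^g$. Using \eqref{var} and \eqref{Rprime}, we arrive at
\begin{equation}\label{kernel}
\begin{split}
\nu_s^g(a\,\partial_vP_{s,t}b)={}&\epsilon\,\nabla b(\Phi(t))\cdot e^{\epsilon(t-s)\sM}\se\;R'(g(s))\\
&+O\bigl(\epsilon^{3/2}e^{-\epsilon(t-s)/2}+\epsilon\,e^{-\lambda_1(t-s)}\bigr).
\end{split}
\end{equation}

\subsection{Existence, stability and entrainment of the rhythm}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
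\emph{Existence.} Let $f$ be continuous and $2\pi$-periodic, with $\|f\|_\infty\le f_0$ small. Since the cycle is hyperbolic, the implicit function theorem provides a $2\pi$-periodic $\Phi$ near $\Phi^0$ and a frequency $\omega$ near $\omega^0$ with
\[
\omega\Phi'=\sM\Phi+R(b(\Phi)+f)\,\se .
\]
They are fixed by a linear phase condition and depend continuously on $f$. Drive a cell by $g(t)=(b(\Phi)+f)(\epsilon\omega t)$, and put
\[
\mathcal Tf(\alpha)=\nu^g_{\alpha/(\epsilon\omega)}(b)-b(\Phi(\alpha)).
\]
Because $|\dot\phi|\le2\epsilon$, the function $\mathcal Tf$ has a Lipschitz constant $C_*$ independent of $f$ and $\epsilon$.

On the compact convex set $\{\|f\|_\infty\le f_0,\ \operatorname{Lip}f\le C_*\}$, the input has Lipschitz constant $O(\epsilon)$. There \eqref{var} gives $\|\mathcal Tf\|_\infty=O(\sqrt\epsilon)$, so $\mathcal T$ maps this set into itself for small $\epsilon$. It is continuous by \eqref{duh} and \eqref{slowgrad}. Schauder's theorem yields a fixed point, and the corresponding input satisfies $\nu^g_t(b)=g(t)$.

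We have obtained a rhythm $\gamma(t)=\gamma^\epsilon(\epsilon\omega^\epsilon t)$, with $\omega^\epsilon\to\omega^0$ and $\gamma^\epsilon\to\gamma^0$ uniformly. The convergence holds in $C^1$, by \eqref{var} and the identity
\[
\dot\gamma(t)=\epsilon\,n_t\bigl(\nabla b\cdot(\sM\phi+\Sigma\se)\bigr).
\]
The function $\gamma^0$ determines $\Phi^0$, so its least period is $2\pi$. The same is then true of $\gamma^\epsilon$ for small $\epsilon$, and $T=2\pi/(\epsilon\omega^\epsilon)$.

\emph{Stability.} Write \eqref{lin} in the variable $\alpha=\epsilon\omega^\epsilon t$, and call its kernel $K^\epsilon$. Put
\[
K^0(\alpha,\alpha')=\frac1{\omega^0}\,\nabla b(\Phi^0(\alpha))\cdot e^{(\alpha-\alpha')\sM/\omega^0}\se\;R'(\gamma^0(\alpha')).
\]
By \eqref{kernel}, for a fixed small $\lambda>0$,
\[
\sup_\alpha\int_{-\infty}^\alpha e^{\lambda(\alpha-\alpha')}\,|K^\epsilon-K^0|(\alpha,\alpha')\,d\alpha'\to0 .
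\]
In view of \eqref{neutral} and the $C^1$ convergence of $\gamma^\epsilon$, the operators $\Aop_\theta$, written in the variable $\alpha$, converge in norm to those built from $K^0$ and $\gamma^0$. The convergence is uniform in the phase.

The equation $h=f+K^0h$ is equivalent to
\[
h=f+\nabla b(\Phi^0)\cdot\Psi,\qquad\omega^0\Psi'=\sM\Psi+R'(\gamma^0)\,h\,\se,\qquad\Psi(0)=0 .
\]
This is the forced variational equation of the planar cycle. By Floquet theory $h-(\gamma^0)'\int_0^\infty\zeta^0f$ belongs to $C_\lambda$, and the analogous statement holds from any starting phase. The limit operators are thus isomorphisms.

For small $\epsilon$ the operators $\Aop_\theta$ are therefore isomorphisms, with inverses bounded uniformly in the variable $\alpha$. In particular the rhythm is linearly stable. In the original time variable this bound reads
\begin{equation}\label{ellbound}
|\ell_\theta(f)|\le C\epsilon^{-1}\sup_{t\ge0}e^{\lambda\epsilon\omega^\epsilon t}|f(t)| .
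\end{equation}
The inverses converge in norm. By Lemma \ref{lem:prc}, $\zeta(\alpha/(\epsilon\omega^\epsilon))$ converges to $\zeta^0$ in $L^1(0,2\pi)$. Hence the first Fourier coefficient $\zeta_1$ of $\zeta$ stays bounded away from zero.

\emph{Locking.} We may assume $\lambda\omega^\epsilon<1/2$. Then \eqref{psi}, \eqref{slowgrad} and \eqref{ellbound} give $\partial_v\psi_\theta=O(1)$. In particular $\sigma$ remains bounded as $\epsilon\to0$. The first bound in \eqref{slowgrad} has a bounded integral over $t-s$, so the remainder in \eqref{Hexp} is $O(\delta^2)$ uniformly in $\epsilon$. Thus, with $\alpha=2\pi\theta/T$ and $\varphi=\arg\zeta_1$,
\[
H(\theta)-\bar H=\delta\,|\zeta_1|\cos(\alpha+\varphi)+O(\delta^2).
\]
Formula \eqref{gibbs} becomes
\[
\Pi(d\alpha)\ \propto\ \exp\Bigl(\frac{T\delta|\zeta_1|}{\pi\sigma^2}\,\bigl[\sin(\alpha+\varphi)+O(\delta)\bigr]\Bigr)d\alpha .
\]
For fixed $\delta$ the prefactor tends to infinity as $\epsilon\to0$, because $T\to\infty$. The mass of $\Pi$ then concentrates on the set where $\sin(\alpha+\varphi)\ge1-C\delta$. This set is an arc of length $O(\sqrt\delta)$, and the theorem follows.
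\end{proof}

\section{Cell models and parameter settings}
\label{sec:par}

\begin{itemize}
\item \textbf{Hodgkin-Huxley cells} \cite{HH}. The gates lie in $[0,1]^3$ and obey $G_j=\alpha_j(v)(1-y_j)-\beta_j(v)y_j$, so that $\Lambda_j=\alpha_j+\beta_j$. For each gate, one rate is a decreasing exponential of $v$, whose derivatives are multiples of itself. The other is obtained by affine changes from $x/(1-e^{-x})$ or $1/(1+e^{-x})$. It is positive and increasing, and its derivatives of positive order are bounded. Thus $\Lambda_j$ is bounded below and (A2) holds. The current
\[
F=I-g_L(v-V_L)-\sum_kg_k(y)(v-V_k),
\]
with $g_L>0$ and polynomials $g_k\ge0$ on $[0,1]^3$, satisfies (A1) and (A3) with $Q=0$.

\item \textbf{Fitzhugh-Nagumo cells.} Here $F=-k\,v(v-v_0)(v-1)-x+I$ and $\dot x=b_0(v-m_0x)$, with $k,b_0,m_0>0$. We have $\Lambda=b_0m_0$. With $Q=x^2/b_0$ the terms in $vx$ cancel, and (A3) holds.

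\item \textbf{Hebbian synapses.} The rule of \cite{GRT} is $\dot\phi=-\alpha_\phi\phi+\beta_\phi\Sigma_1(x)$, with the synaptic current $J\phi_i\phi_j(V_S-V_i)\Sigma_2(V_j)/N$ and logistic sigmoids $\Sigma_1,\Sigma_2$. We restrict $\phi$ to its invariant interval $[0,\beta_\phi/\alpha_\phi]$. This is the case $A=J\phi$, $b=\phi\,\Sigma_2(v)$ of \eqref{net}, and (A1)--(A3) remain true.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:plane}]
We first choose $\Sigma$ and $g_\circ$. For $A\equiv1$ and $g\ge0$ we have $\LL_gE\le C-2g(v-V_S)^2$, with $C$ independent of $g$. Hence $\bar\nu^g((v-V_S)^2)\le C/(2g)$. For $g=1$ this moment is positive, since the stationary potential has nonzero quadratic variation. The laws of the potential for $g=1$ and for large $g$ are therefore different. A steep logistic sigmoid $\Sigma$, suitably centered, distinguishes them. Then $R$ is not constant, and $R'(g_\circ)\ne0$ for some $g_\circ>1$.

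Take $J_\circ=J\rho/R'(g_\circ)$. In the coordinates $x_1=(\Phi_1-\Phi_2)/\rho$ and $x_2=(\Phi_2-R(g_\circ))/\rho$, the planar system is
\[
\dot x_1=-x_2-2x_1+\rho^{-1}\bigl[R(g_\circ+J_\circ\tanh x_1)-R(g_\circ)\bigr],\qquad\dot x_2=x_1 .
\]
As $\rho\to0$ it converges in $C^1$ to
\[
\ddot x_2+x_2=J\tanh\dot x_2-2\dot x_2=(J-2)\,\dot x_2-\tfrac J3\,\dot x_2^3+\cdots .
\]
This equation of Rayleigh type has a supercritical Hopf bifurcation at $J=2$. For $J$ slightly above $2$ it has a small hyperbolic attracting cycle, with period close to $2\pi$.

Along this cycle the Jacobian is uniformly close to the generator of rotations. The periodic solution of the adjoint equation, normalized to have maximum norm one, is therefore close to a uniformly rotating unit vector. Its component dual to $x_1$ has a nonzero first Fourier coefficient.

Fix such a $J$. The cycle and this property persist for small $\rho$, and then $|J_\circ|<g_\circ$. A forcing along $\se$ acts on $x_1$ only, so $\mathsf p\cdot\se$ is a nonzero multiple of that component. Finally $R'(\gamma^0)\to R'(g_\circ)\neq0$ uniformly as $\rho\to0$. The lemma follows.
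\end{proof}

\section{Conclusion}
\label{sec:concl}

In the networks considered here, the influence of one cell is decided by the collective state. It is negligible in a linearly stable stationary state. In a linearly stable rhythm a suitable stimulus gives it an effect of order one, however large the population. The size of the population sets the waiting time, of order $N$, and the frequency window, of order $1/N$, but it does not enter the limiting phase distribution. Theorem \ref{thm:short} shows that no stimulus can shorten the order of this waiting time.

The results concern one population with all to all coupling, started on the stable solution and observed for times up to an arbitrary power of $N$. We have not described the limit $t\to\infty$ at fixed $N$, in which transitions to other attractors may matter. Linear stability of the rhythm is a hypothesis in Theorems \ref{thm:conf}--\ref{thm:entr}. We have proved it for the slow synapses of section \ref{sec:slow}, but not for the parameters simulated in \cite{GRT}.

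For a given model that hypothesis involves only the scalar kernel $K$, and the phase response $\zeta$ can be read from the same kernel. Both are accessible from the dynamics of one periodically driven cell. The response of a large rhythmic network to the stimulation of one of its neurons can therefore be studied without simulating the network over times of order $N$.

\end{document}
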